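# When a product of dynamic models improves a tracking update: Gaussian predictions under non-Gaussian observation noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Trackers often multiply the predictions of several approximate dynamic models before weighting them by an image likelihood. Positively correlated prediction errors make this product overconfident. Taycher, Fisher and Darrell gave a sufficient condition for the product of two linear-Gaussian models to improve the posterior of one filtering step under Gaussian observation noise. We analyze the same step and cost for any number of models and for non-Gaussian noise. Assuming jointly Gaussian prediction errors and independent additive noise of finite variance, we determine the worst-case improvement over all noise densities with a given bound on the Fisher information, up to an additive logarithmic term. The value per feature becomes exact as the number of independent, identically distributed features grows, and it is approached by mixtures of two Gaussians. Under the same assumptions, we characterize when the product is better for every noise density. For log-concave noise we give a dimension-free sufficient condition whose constant is within a factor 1.83 of the best possible.

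*Keywords:* Probabilistic tracking; Approximate models; Products of experts; Fisher information; Extremal entropy inequalities

## 1. Introduction

A tracking system often has several descriptions of the same motion. A local model follows each image patch, while a global model constrains the patches to move with an object. Multiplying their predictions lets the models share information and keeps the system modular. The product is narrower than each factor, which helps when the models make different mistakes and can hurt when they make the same ones.

Taycher, Fisher and Darrell [17] quantified this trade-off for their redundant-state multi-chain model. They measured a dynamic model by the expected Kullback–Leibler (KL) divergence between the correct and approximate posteriors after one filtering step. Their Theorem 2 gives matrix inequalities under which the product of two linear-Gaussian chains costs less than either chain. For two equally accurate scalar chains, it allows the total prediction errors to have correlation up to $1/2$.

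That theorem assumes Gaussian observation noise. Image likelihoods, however, commonly have heavy tails or an outlier component. These interact with overconfidence in a way that a Gaussian likelihood cannot: a prior that is too narrow may cause an ordinary observation to be treated as an outlier.

In this paper we determine how much correlation can be tolerated in this situation. We keep the cost and the one-step setting of [17], and allow any number of chains. We first record the exact criterion for Gaussian noise (Theorem 1). Our main result, Theorem 2, assumes jointly Gaussian prediction errors and covers all additive noise densities with finite variance and a given bound on the Fisher information. It reduces the worst case over this class to a matrix optimization, up to a logarithmic term, and solves the optimization in closed form for overconfident products.

Under the same assumptions, Theorem 3 gives guarantees that need no bound on the Fisher information. Theorem 4 gives a sufficient condition for nonlinear image models, under additional Gaussianity, calibration and accuracy assumptions.

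The conclusions differ from the Gaussian ones. For two equally accurate isotropic chains and a sensor $k$ times as precise as either, the correlation that is tolerable in every dimension decays like $\sqrt{2/k}$ when the shape of the noise is unrestricted. It stays above $0.34$ when the noise is log-concave.

## 2. Related work

Products of experts were proposed by Hinton [8]. The closest result to ours is Theorem 2 of [17], from which we take the problem and the cost. For two chains, the identity in our Theorem 1(a) is a rearrangement of their Eq. (A.6), and its extension to more chains is routine. Our main contribution concerns non-Gaussian noise.

When the exponents of a product are nonnegative and sum to one, its KL cost is at most the weighted average of the individual costs [7]. Razafindralambo et al. [13] study which generalized means have guarantees of this kind. Our exponents all equal one, and we compare the product with each chain, including the best one.

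Correlation between trackers is a classical problem [2]. Covariance intersection [9] handles it by changing the fusion rule; see [10] for a survey. Wu et al. [19] analyze the repeated use of a shared prior, and Amin et al. [1] analyze neglected correlation between Gaussian signals under quadratic loss. We ask instead whether the advantage of a fixed product survives an update with a non-Gaussian likelihood.

The cross-entropies in our analysis also occur in mismatched decoding [14] and in mixture estimation with a misspecified variance [15]. We are not aware of an earlier determination of the worst case in Theorem 2.

Our proofs use several established ideas. The bound on entropy increments is a matrix form of the argument of Stam [16], derived here from [5,6,12]. The construction of an extremal covariance from Lagrange multipliers adapts the enhancement technique of [18,11]. The log-concave argument uses the Brascamp–Lieb inequality [3] to control a posterior covariance along a Gaussian perturbation, as is common in stochastic localization [4].

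## 3. Analyzing the product of dynamic models

Let $X$ denote the past, for example the previous feature vector $F^{t-1}$, and let $F\in\mathbb R^d$ be the current feature vector. We assume that $F$ has a conditional density given $X$, with finite conditional entropy. We write $\gamma_A$ for the centered Gaussian law with covariance $A$ and for its density, $|A|$ for the determinant, and $\preceq$ for the semidefinite order. Logarithms are natural.

Each of $n\ge2$ chains makes a prediction $m_i=m_i(X)$. The errors $e_i=F-m_i$ have zero mean and finite covariances $\Sigma_{ij}=E[e_ie_j^T]$. Chain $i$ uses the prior
$$q_i(F|X)=\gamma_{\Sigma_i}(F-m_i),\qquad \Sigma_i=\Sigma_{ii}.$$
In the notation of [17], $\Sigma_i=\Sigma_0+P_i$ and $\Sigma_{12}=\Sigma_0+P_{12}$, so these are the optimally tuned chains of that paper. Define
$$J_i=\Sigma_i^{-1},\qquad J=\sum_iJ_i,\qquad \Sigma=J^{-1},\qquad L_i=J-J_i,\qquad D=\sum_{j\ne k}J_j\Sigma_{jk}J_k. \tag{1}$$

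The product $q_*\propto\prod_iq_i$ has mean $m_*=\Sigma\sum_iJ_im_i$ and covariance $\Sigma$. Its actual error $e_*=F-m_*$ has covariance
$$S=\Sigma+\Sigma D\Sigma. \tag{2}$$
Thus $L_i$ is the precision that the other chains add to chain $i$, and $D$ measures overconfidence. The matrices $\Sigma_i$ and $S$ are positive definite because $F$ has a conditional density.

Except in Section 3.4, the image is $I=F+v$. The noise $v$ is independent of $(X,F)$ and has a density $\phi$ with finite second moments. All trackers use the correct likelihood, so $q(F|I,X)\propto\phi(I-F)\,q(F|X)$. The cost of a prior and the *gain* of the product over chain $i$ are
$$C(q)=E\,\mathrm{KL}\big(p(F|I,X)\,\|\,q(F|I,X)\big),\qquad G_i(\phi)=C(q_i)-C(q_*). \tag{3}$$
These costs are finite, since the chain rule for KL divergence bounds them by the expected divergences between the priors [17, Lemma 3].

We say that the *errors are Gaussian* if $(e_1,\dots,e_n)$ is jointly Gaussian. This holds in the linear model of [17] whenever $F^{t-1}$ is Gaussian. All proofs are in Appendix A.

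### 3.1. Gaussian observation noise

The first result uses only the second moments of the errors.

**Theorem 1.**

*(a) For every $N\succ0$,*
$$2G_i(\gamma_N)=\log\frac{|N^{-1}+J|}{|N^{-1}+J_i|}-\operatorname{Tr}\big[(N^{-1}+J)^{-1}D\big]. \tag{4}$$

*(b) $G_i(\gamma_N)>0$ for every $N\succ0$ if and only if $D\preceq L_i$.*

Positivity of (4) is necessary and sufficient for improvement, so it covers every case of Theorem 2 in [17].

### 3.2. Noise with bounded Fisher information

For $N\succ0$, let $\mathcal F(N)$ be the class of weakly differentiable densities with finite second moments such that
$$\int\frac{\nabla\phi\,\nabla\phi^T}{\phi}\preceq N^{-1}.$$
It contains $\gamma_N$, the law of $\gamma_N$ noise plus any independent clutter of finite variance, and suitably scaled Laplace densities. Its members may be skewed or multimodal.

For symmetric matrices $A$ and $U$, define
$$b_i(A,U)=\frac12\left[\log|J\Sigma_i|+d-\operatorname{Tr}(JA)-\log\frac{|N+U|}{|N+A|}\right],$$
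$$\beta_i=\max\{\,b_i(A,U):\ S\preceq A\preceq U,\ \ \Sigma_i\preceq U\,\}. \tag{5}$$
The maximum is attained (Lemma 6).

**Theorem 2.** *Suppose that the errors are Gaussian. Let $N\succ0$ and $c_i=\operatorname{Tr}[J(N+S+\Sigma_i)]$.*

*(a) The worst-case gain satisfies*
$$\beta_i\ \le\ \inf_{\phi\in\mathcal F(N)}G_i(\phi)\ \le\ \beta_i+1+2\log c_i. \tag{6}$$
*The upper bound holds even when the infimum is restricted to mixtures of two centered Gaussians in $\mathcal F(N)$.*

*(b) Stack $\ell$ independent copies of the features and their predictions. Let $G_i^{(\ell)}$ be the infimum of the gain over all joint noise densities in $\mathcal F(\mathrm{Id}_\ell\otimes N)$. Then*
$$\ell\beta_i\le G_i^{(\ell)}\le\ell\beta_i+1+2\log(\ell c_i).$$
*In particular, $G_i^{(\ell)}/\ell\to\beta_i$. The product is at least as good as chain $i$ for every $\ell$ and every such noise density if and only if $\beta_i\ge0$.*

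*(c) Suppose that $N+S\succeq\Sigma$, as happens whenever $D\succeq0$. Let $\tau_1,\dots,\tau_d$ be the eigenvalues of $(N+S)^{-1}(N+\Sigma_i)$. Then*
$$2\beta_i=\log|J\Sigma_i|-\operatorname{Tr}(\Sigma D)-\sum_{j=1}^d\log\max(\tau_j,1). \tag{7}$$

If all $\beta_i$ are positive, the product is therefore strictly better than every chain throughout $\mathcal F(N)$. Parts (a) and (b) require no ordering or commutativity of the matrices. In (b), the noise may be dependent across the copies, as when a whole frame is corrupted.

The first two terms of (7) are twice the gain before the image is seen. The last term accounts for the part of that gain which an observation can remove.

The worst noise is easiest to describe when $\Sigma\preceq S\preceq\Sigma_i$. Its main component has covariance close to $N$, and a rare component has covariance close to $N+S-\Sigma$. An ordinary residual $I-m_*$ then has covariance close to $N+S$. This is what the overconfident product expects from the *rare* component, so in high dimension it attributes ordinary observations to the wrong component.

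### 3.3. Guarantees for sensors of any precision

Without a bound on the Fisher information, the shape of the noise determines whether any overconfidence can be tolerated.

**Theorem 3.** *Suppose that the errors are Gaussian.*

*(a) $G_i(\phi)>0$ for every density $\phi$ with finite second moments if and only if $D\preceq0$. If $D\not\preceq0$, there is a mixture of two Gaussians under which the product is strictly worse than every chain.*

*(b) Let $\lambda_i\in(0,1)$ be the largest eigenvalue of $\Sigma L_i$. Then $G_i(\phi)>0$ for every log-concave density $\phi$ provided that*
$$D\preceq\theta_iL_i,\qquad \theta_i=\frac{\log(1+2\lambda_i)}{2\lambda_i}>\frac{\log3}{2}. \tag{8}$$

Both parts hold in each fixed dimension, including $d=1$. Gaussian densities are log-concave, so Theorem 1(b) shows that $D\preceq L_i$ is necessary for the conclusion of (b). The constants in the necessary and sufficient conditions differ by a factor of less than $2/\log3<1.83$, for all $d$ and $n$.

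### 3.4. Nonlinear image models

Now let the image be conditionally independent of $X$ given $F$, with a general density $p(I|F)$. The cost and gain are still defined by (3), using this likelihood. We call the image model *regular* if $p(I|f)$ is positive and continuously differentiable in $f$, and its score $s(I,f)=\nabla_f\log p(I|f)$ has mean zero for each $f$.

**Theorem 4.** *Suppose that $(F,m_1,\dots,m_n)$ is jointly Gaussian, that $e_i$ is uncorrelated with $m_i$, and that $S'=\operatorname{Cov}(F|m_*)$ satisfies $S'\preceq\Sigma_i$. For every regular image model with $E[s(I,F)s(I,F)^T]\preceq N^{-1}$,*
$$2G_i\ge\log|J\Sigma_i|-\operatorname{Tr}(\Sigma D)-\log\frac{|N+\Sigma_i|}{|N+S'|}. \tag{9}$$

The calibration condition on $e_i$ holds when $m_i$ is a least-squares prediction from part of the past. Since $S'\preceq S$, the accuracy condition holds whenever $S\preceq\Sigma_i$. We do not claim a converse to Theorem 4.

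## 4. Application to equally accurate chains

Consider Gaussian errors with $\Sigma_i=\mathrm{Id}$ and $\Sigma_{ij}=\rho\,\mathrm{Id}$ for $i\ne j$, where $0\le\rho<1$. Let $N=\mathrm{Id}/k$ and $r=(n-1)\rho$. Then $D=nr\,\mathrm{Id}$ and $S=\frac{1+r}{n}\mathrm{Id}$. Eqs. (4) and (7) become
$$\frac{2G_i(\gamma_N)}d=\log\frac{k+n}{k+1}-\frac{nr}{k+n},\qquad \frac{2\beta_i}d=\log\frac{n+k(1+r)}{k+1}-r.$$
The product is thus at least as good as each chain, in every dimension and throughout $\mathcal F(N)$, exactly when
$$k\,(e^r-1-r)\le n-e^r. \tag{10}$$
For log-concave noise of any precision, (8) shows that $r\le\frac12\log(3-2/n)$ suffices.

**Table 1.** Correlation thresholds for two chains, rounded to two decimals.

| Noise class | Status | $k\to0$ | $k=1$ | $k=10$ | $k=100$ | $k\to\infty$ |
|---|---|---|---|---|---|---|
| Gaussian, [17] | sufficient | 0.50 | 0.50 | 0.50 | 0.50 | $1/2$ |
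| Gaussian, Eq. (4) | exact | 0.69 | 0.61 | 0.52 | 0.50 | $1/2$ |
| $\mathcal F(N)$, all dimensions, Eq. (10) | exact | 0.69 | 0.58 | 0.33 | 0.13 | $\sim\sqrt{2/k}$ |
| Log-concave, Eq. (8) | sufficient | 0.35 | 0.35 | 0.35 | 0.35 | $\frac12\log2$ |

For $k<(2-\sqrt e)/(\sqrt e-\frac32)\approx2.36$, Theorem 2 allows more correlation over the whole class $\mathcal F(N)$ than [17] allows for Gaussian noise alone.

For larger $k$, the condition of [17] does not extend to this class. For example, take $n=2$, $\rho=1/2$, $k=100$ and $d=400$. Then $\beta_i<-18.2$ and $1+2\log c_i<15.6$. By (6), the product is worse than both chains under some two-component mixture in $\mathcal F(N)$, although it is better than both under every Gaussian noise.

## 5. Conclusions

We have analyzed one filtering step of a product of any number of dynamic models. For Gaussian prediction errors and additive noise of finite variance, the worst-case gain under a Fisher information bound is given by (5), up to a logarithmic term. Arbitrarily small overconfidence is harmful under some noise density, while log-concavity restores a tolerance that does not depend on the dimension or on the precision of the sensor.

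We have not determined the exact worst case in a fixed small dimension or the best constant in (8). The accumulation of errors over many frames is also outside this analysis.

## Appendix A. Proofs of the theorems

Fix $i$, write $T=\Sigma_i$, and drop the index from $L_i,b_i,\beta_i,c_i,\lambda_i,\theta_i$. Note that $\Sigma\prec T$ and $\operatorname{Tr}(JS)-d=\operatorname{Tr}(\Sigma D)$. The symbol $Z_A$ denotes a vector with law $\gamma_A$, independent of all other variables.

For a law $\phi$ with finite second moments and $A\succ0$, put $\phi_A=\phi*\gamma_A$. This density is bounded above, and Jensen's inequality gives $-\log\phi_A(y)\le\text{const}\cdot(1+\|y\|^2)$. Hence all the cross-entropies $H(f,f')=-\int f\log f'$ and entropies $h(f)=H(f,f)$ below are finite.

A prior with covariance $A$ and error $e$ gives the true feature vector the posterior density $\gamma_A(e)\phi(v)/\phi_A(e+v)$. Therefore
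$$G_i(\phi)=E\log\frac{\gamma_\Sigma(e_*)}{\phi_\Sigma(e_*+v)}-E\log\frac{\gamma_T(e_i)}{\phi_T(e_i+v)}. \tag{A.1}$$
For two laws $\phi,\psi$ with finite second moments, define
$$\mathcal G(\phi,\psi)=H(\phi_S,\psi_\Sigma)-H(\gamma_S,\gamma_\Sigma)-h(\phi_T)+h(\gamma_T). \tag{A.2}$$
When the errors are Gaussian, (A.1) says that $G_i(\phi)=\mathcal G(\phi,\phi)$. For $V,W\succeq0$, the function $g(V,W)=\mathcal G(\gamma_V,\gamma_W)$ is given by
$$2g(V,W)=\log\frac{|W+\Sigma|\,|T|}{|\Sigma|\,|V+T|}+\operatorname{Tr}\big[(W+\Sigma)^{-1}(V+S)\big]-\operatorname{Tr}(JS). \tag{A.3}$$

We use three known facts. In the first two, $x$ is a random vector with finite second moments and $Y_B=B^{1/2}x+Z_{\mathrm{Id}}$ for $B\succeq0$. We write $\iota(B)$ for the mutual information between $x$ and $Y_B$, and $\operatorname{mmse}(B)=E\operatorname{Cov}(x|Y_B)$. If $x\sim\phi$, then $\iota(A^{-1})=h(\phi_A)-h(\gamma_A)$.

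*I-MMSE identity* [6,12]. The matrix $\operatorname{mmse}(B)$ is nonincreasing in $B$. For $0\preceq B_0\preceq B_1$ and $B_t=(1-t)B_0+tB_1$,
$$\iota(B_1)-\iota(B_0)=\frac12\int_0^1\operatorname{Tr}\big[(B_1-B_0)\operatorname{mmse}(B_t)\big]\,dt. \tag{A.4}$$

*Van Trees inequality* [5]. If the posterior score $\nabla_x\log p(x|Y)$ has second moment matrix at most $K\succ0$, then $E\operatorname{Cov}(x|Y)\succeq K^{-1}$. For $x\sim\phi\in\mathcal F(N)$, this gives $\operatorname{mmse}(B)\succeq(N^{-1}+B)^{-1}$. Substituting in (A.4), we obtain
$$\iota(B_1)-\iota(B_0)\ge\frac12\log\frac{|N^{-1}+B_1|}{|N^{-1}+B_0|}. \tag{A.5}$$

*Brascamp–Lieb inequality* [3]. If a probability density $\pi$ is $e^{-x^TJx/2}$ times a log-concave function, then $\operatorname{Var}_\pi f\le E_\pi[\nabla f^T\Sigma\nabla f]$ for smooth $f\in L^2(\pi)$.

We first prove two lemmas.

**Lemma 5.** *Let $\phi\in\mathcal F(N)$, and let $\psi$ be any law with finite second moments. If $(A,U)$ is feasible in (5), then $\mathcal G(\phi,\psi)\ge b(A,U)$.*

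**Proof.** We have
$$-\log\psi_\Sigma(y)=\tfrac12\log|2\pi\Sigma|+\tfrac12y^TJy-\Lambda_\psi(Jy),\qquad \Lambda_\psi(z)=\log\int e^{z^Tx-x^TJx/2}\,\psi(dx), \tag{A.6}$$
and $\Lambda_\psi$ is convex. By Jensen's inequality, adding $Z_{A-S}$ to $y$ increases the expectation of (A.6) by at most $\frac12\operatorname{Tr}[J(A-S)]$. Since KL divergence is nonnegative,
$$h(\phi_A)\le H(\phi_A,\psi_\Sigma)\le H(\phi_S,\psi_\Sigma)+\tfrac12\operatorname{Tr}[J(A-S)].$$

Adding independent noise does not decrease entropy. Together with (A.5) for $B_0=U^{-1}$ and $B_1=A^{-1}$, this gives
$$h(\phi_T)\le h(\phi_U)\le h(\phi_A)+\frac12\log\frac{|N+U|}{|N+A|}.$$
Substitute both displays in (A.2), and use $2[h(\gamma_T)-H(\gamma_S,\gamma_\Sigma)]=\log|JT|+d-\operatorname{Tr}(JS)$. □

**Lemma 6.** *The maximum in (5) is attained, and*
$$\beta=\inf\{g(V,W):V\succeq N,\ W\succeq0\}. \tag{A.7}$$

**Proof.** On the feasible set, $2b\le\log|JT|+d-\operatorname{Tr}(JA)$. A lower bound on $b$ therefore bounds $A$. It then bounds $|N+U|$, and hence $U$, because $N+U\succeq N\succ0$. The superlevel sets are compact, so a maximizer $(A,U)$ exists.

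Lemma 5 with $\phi=\gamma_V$ and $\psi=\gamma_W$ shows that the infimum is at least $\beta$. We construct pairs that approach $\beta$.

The constraints in (5) are affine and strictly feasible. The Karush–Kuhn–Tucker necessary conditions give $M_1,M_2,M_3\succeq0$ with
$$(N+A)^{-1}-M_2=J-M_1,\qquad (N+U)^{-1}-M_2=M_3,$$
$$M_1(A-S)=M_2(U-A)=M_3(U-T)=0.$$
For $0<s<1$, put
$$P_s=(N+A)^{-1}-sM_2,\qquad Q_s=(N+U)^{-1}-sM_2,\qquad V_s=P_s^{-1}-A.$$
Since $Q_s=(1-s)(N+U)^{-1}+sM_3$, we have $0\prec Q_s\preceq P_s\preceq(N+A)^{-1}$. Thus $V_s$ is well defined and $V_s\succeq N$.

The relation $M_2(U-A)=0$ and its transpose show that the invertible matrix $R_s=(N+A)P_s$ also equals $(N+U)Q_s$, and that $R_s(U-A)=U-A$. It follows that
$$Q_s^{-1}-P_s^{-1}=R_s^{-1}(U-A)=U-A,$$
so $V_s+U=Q_s^{-1}$. As $s\to1$ we have $Q_s\to M_3$, and therefore
$$\frac{|V_s+A|}{|V_s+U|}=\frac{|N+A|}{|N+U|},\qquad \frac{|V_s+T|}{|V_s+U|}=|\mathrm{Id}-Q_s(U-T)|\to1. \tag{A.8}$$

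Let $\alpha_s=1+(1-s)\operatorname{Tr}(\Sigma M_2)$, which tends to $1$. Then $P_s=J-M_1+(1-s)M_2\preceq\alpha_sJ$, so $W_s=\alpha_sP_s^{-1}-\Sigma\succeq0$. Moreover, $|W_s+\Sigma|=\alpha_s^d|V_s+A|$ and
$$\operatorname{Tr}\big[(W_s+\Sigma)^{-1}(V_s+S)\big]=\frac{d-\operatorname{Tr}[P_s(A-S)]}{\alpha_s}\to d-\operatorname{Tr}[J(A-S)],$$
where we used $M_1(A-S)=0$. Substituting these relations and (A.8) in (A.3) gives $g(V_s,W_s)\to b(A,U)=\beta$. □

**Proof of Theorem 1.** (a) For $\phi=\gamma_N$, the logarithms in (A.1) are quadratic. Their expectations depend only on first and second moments, so $G_i(\gamma_N)=g(N,N)$. The logarithmic term of (A.3) equals that of (4). By (2) and the Woodbury identity, the trace terms equal
$$\operatorname{Tr}\big[\big(\Sigma(N+\Sigma)^{-1}\Sigma-\Sigma\big)D\big]=-\operatorname{Tr}\big[(N^{-1}+J)^{-1}D\big].$$

(b) Put $P=(N^{-1}+J)^{-1}$. The eigenvalues of $PL$ lie in $(0,1)$, so
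$$2G_i(\gamma_N)=-\log|\mathrm{Id}-PL|-\operatorname{Tr}(PD)>\operatorname{Tr}[P(L-D)].$$
This proves sufficiency. Conversely, suppose that $u^TDu>u^TLu$. As $N$ tends to $\delta uu^T$, expression (4) tends to
$$\log\frac{1+\delta u^TJu}{1+\delta u^TJ_iu}-\frac{\delta u^TDu}{1+\delta u^TJu}=\delta\,u^T(L-D)u+O(\delta^2),$$
which is negative for small $\delta>0$. □

**Proof of Theorem 2.** (a) The lower bound is Lemma 5 with $\psi=\phi$.

For the upper bound, fix $V\succeq N$ and $W\succeq0$. Since $c>\operatorname{Tr}(JT)>1$, the number $\delta=1/c$ lies in $(0,1)$. Define
$$V_0=V+\delta N,\qquad V_1=W+\delta N,\qquad \phi=(1-\delta^2)\gamma_{V_0}+\delta^2\gamma_{V_1}.$$
The Fisher information matrix is convex in the density, by the Cauchy–Schwarz inequality. For this $\phi$ it is therefore at most
$$(1-\delta^2)V_0^{-1}+\delta^2V_1^{-1}\preceq(1-\delta)N^{-1}+\delta N^{-1},$$
so $\phi\in\mathcal F(N)$. We have $\phi_\Sigma\ge\delta^2\gamma_{V_1+\Sigma}$. Since $H$ is linear in its first argument and $h$ is concave,
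$$G_i(\phi)\le2\log c+(1-\delta^2)\,g(V_0,V_1)+\delta^2g(V_1,V_1). \tag{A.9}$$

We need three estimates from (A.3). First, replacing $(V,W)$ by $(V_0,V_1)$ increases the logarithmic term and the trace term by at most $\delta\operatorname{Tr}(JN)$ each, because $(W+\Sigma)^{-1}\preceq J$. Hence
$$g(V_0,V_1)\le g(V,W)+\delta\operatorname{Tr}(JN).$$
Second, $|V_1+\Sigma|\le|V_1+T|$ and $\operatorname{Tr}[(V_1+\Sigma)^{-1}(V_1+S)]\le d+\operatorname{Tr}(JS)$. Hence
$$2g(V_1,V_1)\le\log|JT|+d\le\operatorname{Tr}(JT).$$
Third,
$$\operatorname{Tr}\big[(V_1+\Sigma)^{-1}(V_0+S)\big]\ge\log\frac{|V_1+\Sigma+V_0+S|}{|V_1+\Sigma|}\ge\log\frac{|\Sigma+V_0|}{|V_1+\Sigma|}.$$
Together with $\Sigma\preceq T$, this gives
$$2g(V_0,V_1)+\operatorname{Tr}(JS)\ge\log\frac{|\Sigma+V_0|}{|\Sigma|}-\log\frac{|T+V_0|}{|T|}\ge0.$$

Inserting the three estimates in (A.9) yields
$$G_i(\phi)\le g(V,W)+2\log c+\delta\operatorname{Tr}(JN)+\tfrac12\delta^2\operatorname{Tr}[J(S+T)]\le g(V,W)+2\log c+1.$$
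Take the infimum over $(V,W)$ and apply Lemma 6.

(b) Stacking replaces each matrix by its Kronecker product with $\mathrm{Id}_\ell$, and $c$ by $\ell c$. Block-diagonal choices in (5) show that the new value of $\beta$ is at least $\ell\beta$. Block-diagonal choices in (A.7) show that it is at most $\ell\beta$. Now apply (a).

(c) The functions $b$ and $g$ are invariant under a common linear change of coordinates. We may thus assume that $N+S=\mathrm{Id}$ and $N+T=\operatorname{diag}(\tau_j)$. The pair $A=S$, $U=\operatorname{diag}(\max(\tau_j,1))-N$ is feasible, and $2b(A,U)$ equals the right side of (7).

For the opposite inequality, take $V=N+t\operatorname{diag}(\mathbf 1_{\tau_j<1})$ with $t>0$, and $W=V+S-\Sigma\succeq0$. Then
$$2g(V,W)=\log|JT|-\operatorname{Tr}(\Sigma D)-\sum_{\tau_j\ge1}\log\tau_j-\sum_{\tau_j<1}\log\frac{\tau_j+t}{1+t}.$$
Let $t\to\infty$ and use (A.7). □

**Proof of Theorem 3.** Take $x=v$ in the definitions of $\iota$ and $\operatorname{mmse}$, and write $\Lambda=\Lambda_\phi$. Since $Je_*$ has law $\gamma_{J+D}$, Eq. (A.6) gives
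$$H(\phi_S,\phi_\Sigma)-H(\gamma_S,\gamma_\Sigma)=\tfrac12E[v^TJv]-E\Lambda(Jv+Z_{J+D}).$$
With $D$ replaced by zero, the right side equals $\iota(J)$. Thus
$$G_i(\phi)=\iota(J)-\iota(J_i)-\big[E\Lambda(Jv+Z_{J+D})-E\Lambda(Jv+Z_J)\big]. \tag{A.10}$$
By (A.4), and because the posterior of $v$ has a density,
$$\iota(J)-\iota(J_i)\ge\tfrac12\operatorname{Tr}[L\operatorname{mmse}(J)]>0. \tag{A.11}$$

(a) If $D\preceq0$, convexity of $\Lambda$ makes the bracket in (A.10) nonpositive, so $G_i(\phi)>0$.

Otherwise, choose $u$ with $u^TDu>0$. Let $\nu$ put mass $1-\epsilon$ at $0$ and mass $\epsilon$ at $u$, and set $R=\exp(u^TJe_*-u^TJu/2)$. Using the symmetry of $e_*$,
$$H(\nu_S,\nu_\Sigma)-H(\gamma_S,\gamma_\Sigma)=-(1-\epsilon)E\log(1-\epsilon+\epsilon R)-\epsilon E\log(\epsilon+(1-\epsilon)R).$$
For $\epsilon\le1/2$, the two logarithms are bounded in absolute value by $2\epsilon|R-1|$ and $|\log R|$, respectively. After division by $\epsilon$, dominated convergence gives the limit
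$$1-ER-E\log R=1-e^{u^TDu/2}+\tfrac12u^TJu.$$
The same calculation gives $[h(\nu_T)-h(\gamma_T)]/\epsilon\to\frac12u^TJ_iu$. Therefore
$$\lim_{\epsilon\to0}\frac{\mathcal G(\nu,\nu)}\epsilon=1+\tfrac12u^TL_iu-e^{u^TDu/2}.$$

Scale $u$ so that this is negative for every $i$, and then fix a sufficiently small $\epsilon$. Finally, let $\phi=\nu*\gamma_{\eta\mathrm{Id}}$, a mixture of two Gaussians. The logarithms in (A.2) have a quadratic bound that is uniform in $0\le\eta\le1$. Dominated convergence gives $G_i(\phi)\to\mathcal G(\nu,\nu)<0$ as $\eta\to0$, for every $i$.

(b) Let $\pi_z(x)\propto e^{z^Tx-x^TJx/2}\phi(x)$. The derivatives of $\Lambda$ at $z$ are the cumulants of $\pi_z$. Write $\bar x=x-E_{\pi_z}x$, $\Xi=\nabla^2\Lambda(z)\succ0$ and $w(z)=\operatorname{Tr}(L\Xi)$. The Brascamp–Lieb inequality, applied to linear functions and to $\|\bar x\|^2$, bounds the fourth moment of $\bar x$ uniformly in $z$. Hence the derivatives of $\Lambda$ of orders two to four are bounded.

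The formula for fourth cumulants, the Brascamp–Lieb inequality and $L\Sigma L\preceq\lambda L$ give
$$\operatorname{Tr}(L\nabla^2w)=\operatorname{Var}_{\pi_z}(\bar x^TL\bar x)-2\operatorname{Tr}[(L\Xi)^2]<4\operatorname{Tr}(L\Sigma L\,\Xi)\le4\lambda w.$$
For $t\ge0$, put $z_t=Jv+Z_{J+tL}$ and $a(t)=E\Lambda(z_t)$. The derivative bounds justify Gaussian integration by parts, which yields
$$a'(t)=\tfrac12Ew(z_t),\qquad a''(t)=\tfrac14E\operatorname{Tr}\big(L\nabla^2w(z_t)\big)<2\lambda a'(t).$$
Consequently,
$$a(\theta)-a(0)<a'(0)\,\frac{e^{2\lambda\theta}-1}{2\lambda}=a'(0).$$
The posterior of $v$ given $z_0$ is $\pi_{z_0}$, so $a'(0)=\frac12\operatorname{Tr}[L\operatorname{mmse}(J)]$. If $D\preceq\theta L$, convexity of $\Lambda$ bounds the bracket in (A.10) by $a(\theta)-a(0)$. Eq. (A.11) then gives $G_i(\phi)>0$.

The bound $\theta>\frac12\log3$ follows because $\log(1+t)/t$ is strictly decreasing and $\lambda<1$. □

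**Proof of Theorem 4.** The calibration condition gives $q_i(F|X)=p(F|m_i)$, and hence $q_i(F|I,X)=p(F|I,m_i)$. Writing MI for mutual information,
$$G_i=\mathrm{MI}(F;m_*|I)-\mathrm{MI}(F;m_i|I)-E\,\mathrm{KL}\big(p(F|I,m_*)\,\|\,q_*(F|I,X)\big).$$
The prior $q_*$ depends on $X$ only through $m_*$. By the chain rule, the last expected divergence is at most
$$E\,\mathrm{KL}\big(p(F|m_*)\,\|\,q_*(F|X)\big)=\frac12\left[\log\frac{|\Sigma|}{|S'|}+\operatorname{Tr}(\Sigma D)\right]. \tag{A.12}$$
Here $S'\succ0$ because $F$ has a density given $X$.

Let $\Pi=\operatorname{Cov}(F)$, $B_0=T^{-1}-\Pi^{-1}$ and $B_1=(S')^{-1}-\Pi^{-1}$, so that $0\preceq B_0\preceq B_1$. The statistic $(S')^{-1}E[F|m_*]$ is sufficient for $F$. Given $F$, it is Gaussian with covariance $B_1$ and mean $B_1F$ plus a constant. Thus observing $m_*$ is equivalent to observing $Y_{B_1}$ with $x=F$. Likewise, $m_i$ is equivalent to $Y_{B_0}$. Each of these observations is independent of $I$ given $F$.

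The posterior score of $F$ given $(I,Y_B)$ is the sum of the scores of the prior, the image and $Y_B$. These are uncorrelated, so the van Trees inequality gives
$$E\operatorname{Cov}(F|I,Y_B)\succeq(\Pi^{-1}+N^{-1}+B)^{-1}.$$
Applying (A.4) conditionally on $I$ and averaging, we obtain
$$\mathrm{MI}(F;m_*|I)-\mathrm{MI}(F;m_i|I)\ge\frac12\log\frac{|N^{-1}+(S')^{-1}|}{|N^{-1}+T^{-1}|}=\frac12\log\frac{|N+S'|\,|T|}{|N+T|\,|S'|}.$$
Subtracting (A.12) gives (9). □
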